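\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,bm,framed,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}

\title{\LARGE \bf Task-Dependent Intervention from a Coarse Model:\\
The Price of Robustness in Undirected Laplacian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted average energy controllability score (W-AECS) distributes an actuation budget over a network so as to minimize the expected energy of a given task. It is meant for systems that are known only coarsely, yet an arbitrarily small modeling error can make its energy infinite. We determine the worst-case order of the energy that modeling errors must cost in undirected Laplacian networks on $n$ nodes, when the nominal model supplies only an upper bound on each edge weight. We give an explicit transformation of any controllable nominal allocation, together with a feedback law in which each node measures only its own state. From a known consensus state, this law reaches the target exactly at the prescribed time with at most $48(1+\log n)^2$ times the nominal minimum energy. The guarantee holds for all symmetric time-varying or state-dependent weights between zero and their bounds. For constant weights, the same allocation loses only a factor $O(\log n)$ if the input may depend on the true weights. Both orders are optimal, even for controllers that know the true weights and for any fixed relative error. For directed networks, the loss can be of order $n^2$.
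\end{abstract}

\section{Introduction}

Interventions in brain networks and social networks have to be planned before the dynamics are known accurately. One may know which nodes interact and roughly how strongly. The actual couplings, however, differ from their estimates, drift in time, and saturate or switch off depending on the state.

Controllability scores were developed to support such planning \cite{sato2024,sato2025}. They distribute a unit actuation budget over the nodes by optimizing a function of the controllability Gramian. Sato \cite{sato2026} introduced a task-dependent version, the weighted average energy controllability score (W-AECS). His motivation is that a coarse model may still tell us \emph{where} to intervene, even when it is too inaccurate for designing the input. The score, however, is optimized for one exact system matrix, and it can exploit features of that matrix that the true system does not share (Example~\ref{ex:fragile}). This raises the question on which the motivation rests: can an allocation chosen from a coarse model perform the task on the true system at nearly the nominal cost?

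Existing results address other aspects of modeling error. The closest is by Yamada and Sato \cite{yamada2026}. For Hurwitz systems and unweighted scores, they bound the change of the optimizer, with a constant that depends on the reference matrix, and compute its directional derivative. The effect of edge modifications on Gramian metrics under fixed actuation is studied in \cite{lindmark,chanekar}. An implementation of scores by randomized interventions, for a known model, is given in \cite{sato2026op}. Guaranteed cost control \cite{petersen} certifies a cost for a given uncertain system, and competitive ratios under limited model information have been studied for linear quadratic design \cite{langbort}. To our knowledge, no bound was known that compares the robust and nominal optimal steering energies uniformly over graphs, weights, horizons, and tasks.

This paper answers the question for undirected Laplacian dynamics. We assume only that each true edge weight lies between zero and its nominal value. Our contributions are the following.
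\begin{enumerate}
\item We transform any controllable nominal allocation $p$ into an explicit allocation $\hat p$, and we construct a feedback law in which each node measures only its own state. From a known consensus state, the law reaches the target exactly, for all admissible time-varying or state-dependent weights. Its energy is at most $48(1+\log n)^2$ times the nominal minimum energy under $p$ (Theorem~\ref{thm:feedback}). For this class of networks, a coarse model therefore determines both where and how to intervene.

\item For constant true weights, the true Gramian of $\hat p$ dominates the nominal Gramian of $p$ up to a factor $O(\log n)$ (Theorem~\ref{thm:constant}). Consequently, if constant weights are known up to a factor $\kappa$, one explicit allocation is $O(\kappa\log^2 n)$-optimal for every network consistent with that knowledge (Corollary~\ref{cor:waecs}).

\item The orders $\log^2 n$ and $\log n$ in Theorems~\ref{thm:feedback} and~\ref{thm:constant} cannot be improved by any allocation, even if the controller knows the true weights in advance (Theorem~\ref{thm:lower}). Symmetry is essential: for directed networks the loss can be of order $n^2$ (Example~\ref{ex:directed}).
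\end{enumerate}

The main idea is to add actuation where the nominal impulse response has a large local Fisher information. The total amount added is bounded in terms of the entropy that the response produces, which is at most $\log n$. Several ingredients are classical. Entropy is used to control heat kernels in \cite{nash,bdky}, Lemma~\ref{lem:weighted} is a weighted energy estimate of Caccioppoli--Davies type (cf.\ \cite{davies}), and gains that diverge at the terminal time are standard in prescribed-time control \cite{song}. All estimates that we need are proved below.

Section~II describes the nominal and true systems. Section~III constructs the robust allocation and proves the upper bounds. Section~IV proves the matching lower bounds, and Section~V gives conclusions.

{\bf Notations:}
Throughout, $n\ge2$, $\log$ is the natural logarithm, and $\ell:=1+\log n$. We write $\bm 1$ for the all-ones vector, $e_i$ for the $i$th basis vector, $I$ and $O$ for the identity and zero matrices, and $\Delta_n$ for the probability simplex. The symbols $\succeq$ and $\succ$ refer to the semidefinite order, $\circ$ is the entrywise product, and $r_+:=\max\{r,0\}$. A sum $\sum_{jk}$ runs over the unordered edges of the nominal graph, and on the edge $jk$ we put $\nabla f:=f_j-f_k$. We use the convention $0/0=0$. The symbols $\lesssim$ and $\gtrsim$ hide positive absolute constants only.

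\section{Preliminaries}

\subsection{Nominal model}

Let $a_{jk}=a_{kj}\ge0$ be the weights of a connected graph on $n$ nodes. Its Laplacian is given by $(L_ax)_j=\sum_k a_{jk}(x_j-x_k)$, so that $f^\top L_ag=\sum_{jk}a_{jk}\nabla f\,\nabla g$. For $p\in\Delta_n$, let $B(p):=\diag(\sqrt{p_1},\dots,\sqrt{p_n})$. The nominal system $\dot x=-L_ax+B(p)u$ has the Gramian
\[
W_a(p,T):=\int_0^T\exp(-L_as)\diag(p)\exp(-L_as)\dd s .
\]
If $W_a(p,T)\succ O$, the least energy $\int_0^T\|u\|^2\dd t$ that steers $x_0$ to $x_T$ is $z^\top W_a(p,T)^{-1}z$, where $z=x_T-\exp(-L_aT)x_0$.

A task is described by a matrix $M=\mathbb E[zz^\top]\succ O$. Following \cite{sato2026}, put
\[
J_a(p;T):=\tr\bigl(W_a(p,T)^{-1}M\bigr),\qquad
J_a^*:=\min_{p\in\Delta_n}J_a(p;T),
\]
with $J_a(p;T)=\infty$ if the Gramian is singular. The minimum is attained \cite[Lemma~1]{sato2026}, and a minimizer is a W-AECS.

\subsection{Admissible true systems}

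The true system is
\begin{equation}\label{eq:true}
\dot x(t)=-L_{b(t)}x(t)+B(p)u(t),\qquad 0\le b_{jk}(t)=b_{kj}(t)\le a_{jk},
\end{equation}
where the weights $b$ are measurable in $t$. Let $\mathcal B$ be the set of all such $b$, and let $\mathcal B_{\rm c}$ be the subset of constant ones. If each weight is known to lie in an interval, $a_{jk}$ is its upper end. Edges may also fail completely.

The Gramian $W_b(p,T)$ of \eqref{eq:true} is determined by
\begin{equation}\label{eq:adjoint}
y^\top W_b(p,T)y=\int_0^T\sum_jp_j\varphi_j(\tau)^2\dd\tau,\qquad
\varphi'=-L_{b(T-\tau)}\varphi,\quad\varphi(0)=y .
\end{equation}
Here and below, $\tau=T-t$ is the remaining time, and a prime denotes ${\rm d}/{\rm d}\tau$. We also use \eqref{eq:adjoint} for unnormalized $p\ge0$. We define $J_b(p;T)$ and $J_b^*$ from $W_b$ with the same matrix $M$.

\begin{remark}
If $x_0$ is a consensus state, that is, a multiple of $\bm1$, then the required displacement $x_T-x_0$ does not depend on $b$. In that case $J_a$ and $J_b$ are the costs of the same physical task. For other initial states, no purely multiplicative comparison is possible: the target $\exp(-L_aT)x_0$ costs nothing in the nominal model, but has positive cost for $b=0$. Theorem~\ref{thm:feedback} covers such initial states through an additional term.
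\end{remark}

The next example shows that W-AECS cannot be used unchanged. It relies on the known loss of controllability under symmetry \cite{rahmani}.

\begin{example}\label{ex:fragile}
Let $n=3$, $a_{12}=1$, $a_{13}=1+\eta$, $a_{23}=0$, and write $W_i:=W_a(e_i,T)$. For $\eta>0$, no eigenvector of $L_a$ vanishes at node~1, so $W_1\succ O$. Take $M=W_1YW_1$ with $Y=e_1e_1^\top+\eta I$. Then $\partial J_a/\partial p_i=-\tr(W_iY)$ at $p=e_1$. As $\eta\downarrow0$,
\[
\tr(W_1Y)\to\frac19\int_0^T(1+2e^{-3s})^2\dd s,\qquad
\tr(W_iY)\to\frac19\int_0^T(1-e^{-3s})^2\dd s\quad(i=2,3).
\]
The first limit is strictly larger. By convexity, $e_1$ is the unique W-AECS for all small $\eta>0$. For the true weights $b_{12}=b_{13}=1$, however, $e_2-e_3$ is an eigenvector of $L_b$. Hence $J_b(e_1;T)=\infty$.
\end{example}

\section{Robust Weighted Average Energy Controllability Scoring}

We consider the robust counterpart of the scoring problem:
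\begin{framed}
\begin{equation}\label{eq:robust}
\text{minimize}\quad\sup_{b\in\mathcal B}J_b(p;T)
\qquad\text{subject to}\quad p\in\Delta_n .
\end{equation}
\end{framed}
\noindent
Borrowing a term from \cite{bertsimas}, we call the ratio of its optimal value to $J_a^*$ the \emph{price of robustness}. Let $P(n)$ be the supremum of this ratio over all connected nominal networks on $n$ nodes, all $T>0$, and all $M\succ O$. Define $P_{\rm c}(n)$ in the same way with $\mathcal B_{\rm c}$ in place of $\mathcal B$.

\subsection{The robust allocation}

For a vector $\rho\ge0$, define its local Fisher information, its total Fisher information, and an associated time scale by
\[
\gamma_j(\rho):=\sum_ka_{jk}\frac{(\rho_j-\rho_k)^2}{\rho_j+\rho_k},\qquad
F(\rho):=\frac12\sum_j\gamma_j(\rho),\qquad
\theta(\rho):=\frac1{F(\rho)+1/T}.
\]
Thus $\theta\le T$ and $\theta F\le1$. Each $\gamma_j$ is convex and positively homogeneous, and hence subadditive.

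Fix $p\in\Delta_n$ with $W_a(p,T)\succ O$. On the pairs $(i,s)\in\{1,\dots,n\}\times(0,T]$, let $\nu$ be the measure $p_i\dd s$. Inside a $\nu$-integral, $\rho$ stands for the impulse response $\exp(-L_as)e_i$, and $\theta$ stands for $\theta(\rho)$. Since the graph is connected, this $\rho$ is a probability vector with positive entries. In this notation,
\begin{equation}\label{eq:atoms}
W_a(p,T)=\int\rho\rho^\top\dd\nu .
\end{equation}
The \emph{robust allocation} $\hat p$ associated with $p$ is defined by
\begin{equation}\label{eq:q}
q_j:=\int\Bigl(\frac{\rho_j+1/n}{\theta}+\gamma_j(\rho)\Bigr)\dd\nu,\qquad
\sigma:=\sum_jq_j,\qquad \hat p:=\frac q\sigma .
\end{equation}
It depends only on $a$, $T$, and $p$. The first lemma bounds the cost of the normalization.

\begin{lemma}\label{lem:entropy}
We have $\sigma\le2\ell$.
\end{lemma}
\begin{proof}
Fix $i$, and let $S(s):=-\sum_j\rho_j\log\rho_j$ be the entropy of $\rho=\exp(-L_as)e_i$. The logarithmic mean is at most the arithmetic mean, so
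\[
\frac{{\rm d}S}{{\rm d}s}=\sum_{jk}a_{jk}\nabla\rho\,\nabla\log\rho\ge2F(\rho).
\]
Since $S(0)=0$ and $S(T)\le\log n$, we obtain $\int F(\rho)\dd\nu\le\frac12\log n$. Finally, $\sigma=\int(4F(\rho)+2/T)\dd\nu$, and $\nu$ has total mass $T$.
\end{proof}

The second lemma explains the role of $\gamma$. It bounds the effect of every admissible coupling on a diagonal Lyapunov function.

\begin{lemma}\label{lem:weighted}
Let $0\le b_{jk}=b_{kj}\le a_{jk}$, $w\ge0$, and $g\in\Real^n$. Put $D:=\sum_{jk}b_{jk}(w_j+w_k)(\nabla g)^2$. Then
\[
-2g^\top L_b(w\circ g)\le-\frac D2+\sum_j\gamma_j(w)g_j^2 .
\]
\end{lemma}
\begin{proof}
On each edge, $2\nabla(w\circ g)=(w_j+w_k)\nabla g+(g_j+g_k)\nabla w$, and
\[
|(g_j+g_k)\nabla w\,\nabla g|\le\frac{w_j+w_k}2(\nabla g)^2+\frac{(\nabla w)^2}{w_j+w_k}(g_j^2+g_k^2).
\]
Multiply the identity by $-b_{jk}\nabla g$, sum over the edges, and use $b_{jk}\le a_{jk}$ in the last term.
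\end{proof}

\subsection{Decentralized feedback for time-varying weights}

We first attach a reference trajectory to each positive probability vector $\rho$. Let $r_1\le\dots\le r_n$ be its ordered entries, and let $r_0:=0$. Put $h_m:=r_m-r_{m-1}$ and $\tau_m:=\theta\min\{1,n^4h_m^2\}$, where $\theta=\theta(\rho)$. Define
\[
\psi^\rho_j(\tau):=\sum_{m:\ h_m>0,\ r_m\le\rho_j}h_m\Bigl(1-\frac\tau{\tau_m}\Bigr)_+ .
\]
In forward time, very small gaps between entries are opened only at the last moment. This is what makes our bound independent of the sizes of the weights.

\begin{lemma}\label{lem:reference}
The following hold.
\begin{enumerate}
\item $\psi^\rho(0)=\rho$, and $\psi^\rho(\tau)=0$ for $\tau\ge\theta$.
\item $\|(\psi^\rho_j)'\|_{L^2}\le(\rho_j+1/n)/\sqrt\theta$ for every node $j$.
\item On every edge, $|\nabla\psi^\rho(\tau)|\le|\nabla\rho|$, and $\nabla\psi^\rho(\tau)=0$ for $\tau\ge\theta\min\{1,n^4(\nabla\rho)^2\}$.
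\end{enumerate}
\end{lemma}
\begin{proof}
Claim 1) follows by telescoping. The derivative of the $m$th term has $L^2$ norm $h_m/\sqrt{\tau_m}=\theta^{-1/2}\max\{h_m,n^{-2}\}$, and summing over $m$ gives 2). Only the gaps between $\rho_j$ and $\rho_k$ contribute to $\nabla\psi^\rho$. These gaps add up to $|\nabla\rho|$, which gives 3).
\end{proof}

For a target $x_T$, let $\alpha:=\rho^\top W_a(p,T)^{-1}x_T$, a function of $(i,s)$. Define
\[
\psi(\tau):=\int\alpha\,\psi^\rho(\tau)\dd\nu,\qquad
w^\rho(\tau):=\min\{\tau/\theta,1\}\,\rho,\qquad
w(\tau):=\int w^\rho(\tau)\dd\nu .
\]
The vector $w(\tau)$ is positive for $\tau>0$, is Lipschitz in $\tau$, and vanishes at $\tau=0$. The feedback law is
\begin{equation}\label{eq:law}
u_j(t):=-\frac1{\sqrt{\hat p_j}}\Bigl(\psi_j'(\tau)+q_j\,\frac{x_j(t)-\psi_j(\tau)}{w_j(\tau)}\Bigr),\qquad\tau=T-t .
\end{equation}
Its coefficients are computed in advance from the nominal model and the target. During operation, node $j$ needs only $x_j(t)$ and a clock.

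\begin{theorem}\label{thm:feedback}
Let $b\in\mathcal B$ and $x_0,x_T\in\Real^n$. With the allocation $\hat p$ and the law \eqref{eq:law}, the solution of \eqref{eq:true} starting from $x_0$ satisfies $x(t)\to x_T$ as $t\uparrow T$, and
\begin{equation}\label{eq:energy}
\int_0^T\|u\|^2\dd t\le48\ell^2\,x_T^\top W_a(p,T)^{-1}x_T+4\ell\,x_0^\top W_a(p,T)^{-1}x_0 .
\end{equation}
In particular,
\begin{equation}\label{eq:loewner}
W_b(\hat p,T)\succeq\frac1{48\ell^2}W_a(p,T)\qquad\text{for all }b\in\mathcal B .
\end{equation}
\end{theorem}
\begin{proof}
Put $E:=x_T^\top W_a(p,T)^{-1}x_T$ and $\beta:=\int\theta^{-1}\dd\nu$. By \eqref{eq:atoms} and Lemma~\ref{lem:reference}, we have $\int\alpha^2\dd\nu=E$, $\psi(0)=x_T$, and $\psi(T)=0$.

\emph{Step 1: Lyapunov function.}
Subadditivity gives $\gamma_j(w)\le\int\gamma_j(\rho)\dd\nu$. Also $w_j'\le\int\rho_j\theta^{-1}\dd\nu$ almost everywhere. Hence, by \eqref{eq:q},
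\begin{equation}\label{eq:sub}
w_j'+\gamma_j(w)+\beta/n\le q_j .
\end{equation}
For $t<T$, let $g_j:=(x_j-\psi_j)/w_j$ and $V:=\sum_j(x_j-\psi_j)^2/w_j$, with $\psi$ and $w$ evaluated at $\tau=T-t$. In closed loop,
\[
\frac{\rm d}{{\rm d}t}(x-\psi)=-L_b(w\circ g)-L_b\psi-q\circ g .
\]
Therefore $\dot V=-2g^\top L_b(w\circ g)-2g^\top L_b\psi+\sum_j(w_j'-2q_j)g_j^2$. Lemma~\ref{lem:weighted} and \eqref{eq:sub} yield
\begin{equation}\label{eq:Vdot}
\dot V+\sum_jq_jg_j^2\le-\frac D2-\frac\beta n\|g\|^2+\sum_{jk}2b_{jk}|\nabla g||\nabla\psi| .
\end{equation}

\emph{Step 2: The edge terms.}
Let $\tau_{jk}:=1/(n^2a_{jk})$. By Young's inequality,
\[
2b_{jk}|\nabla g||\nabla\psi|\le
\begin{cases}
\dfrac\beta{n^2}(g_j^2+g_k^2)+\dfrac{2n^2a_{jk}^2}\beta(\nabla\psi)^2, & \tau\le\tau_{jk},\\[3mm]
\dfrac{b_{jk}}2(w_j+w_k)(\nabla g)^2+\dfrac{2a_{jk}(\nabla\psi)^2}{w_j+w_k}, & \tau>\tau_{jk}.
\end{cases}
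\]
Each node has fewer than $n$ edges, so the terms containing $g$ are absorbed by the two negative terms in \eqref{eq:Vdot}. It remains to integrate the other terms.

Consider first $\tau\le\tau_{jk}$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:reference} give $(\nabla\psi)^2\le E\int(\nabla\rho)^2\dd\nu$. Since $\rho_j+\rho_k\le1$,
\begin{equation}\label{eq:dirichlet}
\sum_{jk}a_{jk}(\nabla\rho)^2\le F(\rho)\le1/\theta .
\end{equation}
The total contribution of this case is thus at most $(2E/\beta)\int\sum_{jk}a_{jk}(\nabla\rho)^2\dd\nu\le2E$.

Consider next $\tau>\tau_{jk}$. The Cauchy--Schwarz inequality gives
\[
\frac{(\nabla\psi)^2}{w_j+w_k}\le\int\alpha^2\frac{(\nabla\psi^\rho)^2}{w^\rho_j+w^\rho_k}\dd\nu .
\]
By Lemma~\ref{lem:reference} and \eqref{eq:dirichlet}, $\nabla\psi^\rho(\tau)$ vanishes unless $\tau<\theta$ and $\tau<\theta n^4(\nabla\rho)^2\le n^6\tau_{jk}$. Hence
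\[
\int_{\tau>\tau_{jk}}\frac{(\nabla\psi^\rho)^2}{w^\rho_j+w^\rho_k}\dd\tau
\le\frac{\theta(\nabla\rho)^2}{\rho_j+\rho_k}\int_{\tau_{jk}}^{n^6\tau_{jk}}\frac{{\rm d}\tau}\tau
=6\log n\cdot\frac{\theta(\nabla\rho)^2}{\rho_j+\rho_k}.
\]
The total contribution of this case is at most $12\log n\int\alpha^2\theta F(\rho)\dd\nu\le12E\log n$.

Integrating \eqref{eq:Vdot}, we obtain for all $t<T$
\begin{equation}\label{eq:V}
V(t)+\int_0^t\sum_jq_jg_j^2\dd s\le V(0)+(2+12\log n)E .
\end{equation}
Thus $V$ is bounded. Since $w(\tau)\to0$ as $\tau\downarrow0$, it follows that $x(t)\to\psi(0)=x_T$.

\emph{Step 3: Energy.}
By Minkowski's inequality, Lemma~\ref{lem:reference}, and the Cauchy--Schwarz inequality,
\[
\|\psi_j'\|_{L^2}^2\le\Bigl(\int|\alpha|\frac{\rho_j+1/n}{\sqrt\theta}\dd\nu\Bigr)^2\le q_j\int\alpha^2(\rho_j+1/n)\dd\nu .
\]
Hence $\sum_j\|\psi_j'\|_{L^2}^2/q_j\le2E$. Together with \eqref{eq:law} and \eqref{eq:V}, this gives
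\[
\int_0^T\|u\|^2\dd t\le2\sigma\int_0^T\sum_j\Bigl(\frac{(\psi_j')^2}{q_j}+q_jg_j^2\Bigr)\dd t
\le\sigma\bigl((8+24\log n)E+2V(0)\bigr).
\]
Now $w(T)=\int\rho\dd\nu$, and $\rho\rho^\top\preceq\diag(\rho)$ by Jensen's inequality. Thus $W_a(p,T)\preceq\diag(w(T))$, and so $V(0)\le x_0^\top W_a(p,T)^{-1}x_0$. Lemma~\ref{lem:entropy} now gives \eqref{eq:energy}.

Finally, $W_b(\hat p,T)\succ O$ because $\hat p$ is positive. For $x_0=0$, the left side of \eqref{eq:energy} is at least $x_T^\top W_b(\hat p,T)^{-1}x_T$. Since $x_T$ is arbitrary, \eqref{eq:loewner} follows.
\end{proof}

Since $L_b\bm1=0$, the theorem may also be applied to $x-\bar x\bm1$ for any known $\bar x\in\Real$. If $x_0=\bar x\bm1$, the second term of \eqref{eq:energy} then disappears. The energy is at most $48\ell^2$ times the nominal minimum energy of the same transition.

\begin{remark}[Nonlinear couplings]
Let the weights $b_{jk}(t,x)=b_{kj}(t,x)\in[0,a_{jk}]$ be measurable in $t$ and continuous in $x$. The closed-loop vector field has linear growth, so Carath\'eodory solutions exist on $[0,T)$. Along any solution, $t\mapsto b(t,x(t))$ belongs to $\mathcal B$. Because \eqref{eq:law} does not depend on $b$, every solution reaches $x_T$ and satisfies \eqref{eq:energy}. This includes saturating couplings $a_{jk}\tanh(x_k-x_j)$ and symmetric bounded-confidence models with continuous influence functions.
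\end{remark}

\subsection{Constant weights}

One logarithm in Theorem~\ref{thm:feedback} comes from the entropy, and the other from the integral of $1/\tau$. For constant $b$, the second can be removed. We split $\rho$ into dyadic layers and let each layer relax under the true dynamics, while confining its motion to the nodes where $\rho$ has the corresponding size.

Fix $b\in\mathcal B_{\rm c}$, a positive probability vector $\rho$, and a level $s>0$. Write $\theta=\theta(\rho)$. Let $\bar r_j$ be the point of $[\frac12,\frac52]$ nearest to $\rho_j/s$, and put
\[
\chi_j:=\min\{(\bar r_j-1)_+,1\},\qquad
\delta_{jk}:=|\bar r_j-\bar r_k|,\qquad
\Gamma_j:=\sum_ka_{jk}\delta_{jk}^2,\qquad
\bar\Gamma:=\sum_j\Gamma_j .
\]
Let $\Omega:=\{j:\frac12<\rho_j/s<\frac52\}$.

\begin{lemma}\label{lem:layer}
There is a smooth curve $\xi:[0,\theta]\to\Real^n$ with $\xi(0)=\chi$ and $\xi_j'=0$ for $j\notin\Omega$, such that $\mu:=-\xi'-L_b\xi$ vanishes at the nodes with $\Gamma_j=0$, and
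\[
\int_0^\theta\|\xi'\|^2\dd\tau\le\frac{\bar\Gamma}4,\qquad
\int_0^\theta\sum_j\frac{\mu_j^2}{\Gamma_j}\dd\tau\le104\,\theta\bar\Gamma .
\]
\end{lemma}
\begin{proof}
In this proof, let $w_j:=(1-2\dist(\bar r_j,[1,2]))^2$. This vector is positive exactly on $\Omega$, and $|\nabla\sqrt w|\le2\delta_{jk}$. Hence $\gamma_j(w)\le8\Gamma_j$. We claim that
\begin{equation}\label{eq:chi}
|\nabla\chi|\le\delta_{jk}\sqrt{w_j+w_k}+\delta_{jk}^2,
\qquad\text{and}\qquad
|\nabla\chi|\le2\delta_{jk}^2\ \text{ if }j\notin\Omega .
\end{equation}
Indeed, $|\nabla\chi|\le\delta_{jk}$ always. Suppose that $\nabla\chi\ne0$. Then either one of $\bar r_j,\bar r_k$ lies in $[1,2]$, so that $w_j+w_k\ge1$, or they lie on opposite sides of $[1,2]$, so that $\delta_{jk}\ge1$. If moreover $j\notin\Omega$, then $\delta_{jk}\ge\frac12$. This proves \eqref{eq:chi}.

Keep $\xi_j=\chi_j$ for $j\notin\Omega$. In the other coordinates, let $\xi$ follow the gradient flow, starting from $\chi$, of
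\[
\frac12\xi^\top L_b\xi+\frac52\sum_{j\in\Omega}\frac{\Gamma_j}{w_j}(\xi_j-\chi_j)^2 .
\]
This function is nonnegative, and its initial value is at most $\bar\Gamma/4$. This gives the first estimate.

Write $\xi=\chi+w\circ g$ with $g=0$ outside $\Omega$. Then $\mu_j=5\Gamma_jg_j$ for $j\in\Omega$. The function $V:=\sum_jw_jg_j^2$ satisfies $V(0)=0$ and
\[
V'=-2g^\top L_b(w\circ g)-2g^\top L_b\chi-10\sum_j\Gamma_jg_j^2 .
\]
With $D$ as in Lemma~\ref{lem:weighted}, the first part of \eqref{eq:chi} gives
\[
2|g^\top L_b\chi|\le\frac D4+2\bar\Gamma+2\sum_j\Gamma_j|g_j|\le\frac D4+3\bar\Gamma+\sum_j\Gamma_jg_j^2 .
\]
By Lemma~\ref{lem:weighted}, $V'\le-D/4-\sum_j\Gamma_jg_j^2+3\bar\Gamma$. Hence
\begin{equation}\label{eq:layerD}
\int_0^\theta\Bigl(\frac D4+\sum_j\Gamma_jg_j^2\Bigr)\dd\tau\le3\theta\bar\Gamma .
\end{equation}

For $j\notin\Omega$, we have $\mu_j=-(L_b\chi)_j+\sum_kb_{jk}w_kg_k$. Here $|(L_b\chi)_j|\le2\Gamma_j$ by \eqref{eq:chi}, and $\sum_kb_{jk}w_k\le4\Gamma_j$ because $w_k\le4\delta_{jk}^2$. The Cauchy--Schwarz inequality gives
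\[
\mu_j^2\le8\Gamma_j^2+8\Gamma_j\sum_kb_{jk}w_kg_k^2 .
\]
Moreover, $\sum_{j\notin\Omega}\sum_kb_{jk}w_kg_k^2\le D$. Thus $\mu_j=0$ whenever $\Gamma_j=0$, and
\[
\sum_j\frac{\mu_j^2}{\Gamma_j}\le25\sum_j\Gamma_jg_j^2+8D+8\bar\Gamma .
\]
The second estimate now follows from \eqref{eq:layerD}.
\end{proof}

\begin{theorem}\label{thm:constant}
There is an absolute constant $C$ such that the allocation \eqref{eq:q} satisfies
\[
W_b(\hat p,T)\succeq\frac1{C\ell}W_a(p,T)\qquad\text{for all }b\in\mathcal B_{\rm c}.
\]
\end{theorem}
\begin{proof}
For a positive probability vector $\rho$, put $q^\rho:=\rho/\theta+\gamma(\rho)$. We show that
\begin{equation}\label{eq:oneatom}
\rho\rho^\top\preceq C_0W_b(q^\rho,T)
\end{equation}
with an absolute constant $C_0$. Since $\int q^\rho\dd\nu\le\sigma\hat p$ entrywise, integrating \eqref{eq:oneatom} and using \eqref{eq:atoms} and Lemma~\ref{lem:entropy} then proves the theorem with $C=2C_0$.

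Let $s_0:=\min_j\rho_j$. Apply Lemma~\ref{lem:layer} at the finitely many levels $s_m:=2^ms_0\le\max_j\rho_j$, $m\ge0$, and mark the resulting objects with a superscript $m$. Then $\rho=s_0\bm1+\sum_ms_m\chi^m$.

Consider an edge with $\rho_k\le\rho_j$. The number $s_m\delta^m_{jk}$ is the length of $[\rho_k,\rho_j]\cap[s_m/2,5s_m/2]$. Each point lies in at most three of the intervals $[s_m/2,5s_m/2]$, so $\sum_ms_m\delta^m_{jk}\le3\nabla\rho$. Also $\bar r^m_k/\bar r^m_j\ge\rho_k/\rho_j$, which gives
\[
\delta^m_{jk}\le\frac52\Bigl(1-\frac{\rho_k}{\rho_j}\Bigr)\le\frac{5\nabla\rho}{\rho_j+\rho_k}.
\]
Combining the two bounds, we get
\begin{equation}\label{eq:sumlayers}
\sum_ms_m\Gamma^m_j\le15\gamma_j(\rho),\qquad
\theta\sum_ms_m\bar\Gamma^m\le30\,\theta F(\rho)\le30 .
\end{equation}

Define $X:=s_0\bm1+\sum_ms_m\xi^m$ and $\tilde\mu:=\sum_ms_m\mu^m$. Then $X(0)=\rho$ and $L_bX=-X'-\tilde\mu$. Each node $j$ belongs to at most three sets $\Omega^m$, and $s_m<2\rho_j$ for these $m$. Hence
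\[
\theta\int_0^\theta\sum_j\frac{(X_j')^2}{\rho_j}\dd\tau
\le6\theta\sum_ms_m\int_0^\theta\|(\xi^m)'\|^2\dd\tau\le45 .
\]
By the Cauchy--Schwarz inequality, this implies $\sum_jX_j(\tau)^2/\rho_j\le2+2\cdot45$ on $[0,\theta]$. Furthermore, \eqref{eq:sumlayers} gives $\tilde\mu_j^2\le15\gamma_j(\rho)\sum_ms_m(\mu^m_j)^2/\Gamma^m_j$. Therefore
\[
\int_0^\theta\sum_j\frac{\tilde\mu_j^2}{q^\rho_j}\dd\tau\le15\cdot104\cdot30 .
\]

Now put $Y:=(1-\tau/\theta)X$ and
\[
f:=-Y'+L_bY=\frac X\theta-\Bigl(1-\frac\tau\theta\Bigr)(2X'+\tilde\mu).
\]
The last three estimates and $q^\rho\ge\rho/\theta$ show that $\int_0^\theta\sum_jf_j^2/q^\rho_j\dd\tau\le C_0$ for an absolute constant $C_0$. Since $Y(0)=\rho$ and $Y(\theta)=0$, we have $\rho=\int_0^\theta\exp(-L_b\tau)f(\tau)\dd\tau$. As $\theta\le T$, the Cauchy--Schwarz inequality and \eqref{eq:adjoint} give $(y^\top\rho)^2\le C_0\,y^\top W_b(q^\rho,T)y$ for all $y$. This is \eqref{eq:oneatom}.
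\end{proof}

The allocation in Theorem~\ref{thm:constant} does not depend on $b$. Unlike \eqref{eq:law}, the input that attains the smaller energy does.

\subsection{Guarantees for W-AECS}

\begin{corollary}\label{cor:waecs}
Let $p$ be a W-AECS of the nominal model for a task $M\succ O$, and let $\hat p$ be given by \eqref{eq:q}. Then
\[
\sup_{b\in\mathcal B}J_b(\hat p;T)\le48\ell^2J_a^*,\qquad
\sup_{b\in\mathcal B_{\rm c}}J_b(\hat p;T)\le C\ell J_a^* .
\]
Moreover, for every $\kappa\ge1$ and every constant $b$ with $a/\kappa\le b\le a$,
\[
J_b(\hat p;T)\le C^2\kappa\,\ell^2J_b^* .
\]
\end{corollary}
\begin{proof}
The first two bounds follow by inverting the matrix inequalities of Theorems~\ref{thm:feedback} and~\ref{thm:constant}. For the last one, regard $\kappa b$ as the nominal weights and $a$ as the true weights. The second bound then gives $J_a^*\le C\ell J_{\kappa b}^*$. For every allocation, $W_{\kappa b}(\cdot,T)=\kappa^{-1}W_b(\cdot,\kappa T)\succeq\kappa^{-1}W_b(\cdot,T)$. Hence $J_{\kappa b}^*\le\kappa J_b^*$.
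\end{proof}

The last bound compares $\hat p$ with the W-AECS that would have been chosen had the true network been known.

\section{Lower Bounds on Wheel Networks}

\subsection{Purpose of the construction}

We now show that both logarithms are necessary. We join about $\log n$ rings of different sizes to one hub. In the nominal model, the hub alone can excite a slow mode of every ring. A small change of the spokes hides these modes from the hub, so the budget must be divided among the rings. This costs one logarithm.

A modulation of the ring weights then makes each slow mode more expensive by a second logarithm. The effect is related to the failure of maximal regularity for forms with rough time dependence \cite{fackler}, although we do not use that result.

\subsection{Network and time horizon}

Fix $0<\varepsilon\le\frac1{12}$, let $n$ be large, and put $K:=\lfloor\frac12\log_2(n/2)\rfloor$. The nominal network has a hub $o$ and, for each of the $K$ sizes $m\in\{2^{K+1},2^{K+2},\dots,2^{2K}\}$, a ring $R_m$ indexed by $\mathbb Z/m\mathbb Z$. Consecutive nodes of a ring are joined with weight $1$. Node $j\in R_m$ is joined to the hub by a spoke of weight
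\[
a_{oj}=m^{-2}(1+\varepsilon c^m_j),\qquad c^m_j:=\cos(2\pi j/m).
\]
We extend $c^m$ by zero outside $R_m$. The rings contain at most $n-1$ nodes. Each remaining node is joined to the hub with weight $n^{-2}$.

\begin{lemma}\label{lem:hub}
For all sufficiently large $T$ and every ring size $m$, we have $(c^m)^\top W_a(e_o,T)c^m\gtrsim\varepsilon^2m^2$.
\end{lemma}
\begin{proof}
Write $c=c^m$ and $\lambda=m^{-2}$, and let $r:=(\lambda I+L_a)^{-1}e_o$. Let $f$ be the indicator of the hub and of all rings of size at most $m$. The spokes of a ring of size $\tilde m$ have total weight $1/\tilde m$, so
\[
f^\top(\lambda I+L_a)f\le2m\lambda+\frac1m+\frac1n\le\frac4m .
\]
By the Cauchy--Schwarz inequality, $1=(f^\top e_o)^2\le r_o\,f^\top(\lambda I+L_a)f$. Hence $r_o\ge m/4$.

Let $L_R$ be the Laplacian of the ring $R_m$ alone, and put $h_j:=r_o-r_j$ for $j\in R_m$. Then
\begin{equation}\label{eq:h}
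(\lambda+a_{oj})h_j+(L_Rh)_j=\lambda r_o .
\end{equation}
At a minimum point of $h$, we have $(L_Rh)_j\le0$. Thus $h_j\ge r_o/3$ for all $j$. The vector $c$ is orthogonal to $\bm1$, and it is an eigenvector of $L_R$ with eigenvalue $4\sin^2(\pi/m)\le40\lambda$. Multiplying \eqref{eq:h} by $c_j$ and summing gives
\[
\bigl(2\lambda+4\sin^2(\pi/m)\bigr)c^\top h=-\varepsilon\lambda\sum_jc_j^2h_j .
\]
Therefore $|c^\top r|=|c^\top h|\gtrsim\varepsilon mr_o\gtrsim\varepsilon m^2$. Finally, $c^\top r=\int_0^\infty e^{-\lambda s}c^\top\exp(-L_as)e_o\dd s$, so
\[
\int_0^\infty\bigl(c^\top\exp(-L_as)e_o\bigr)^2\dd s\ge2\lambda(c^\top r)^2\gtrsim\varepsilon^2m^2 .
\]
The claim follows by monotone convergence.
\end{proof}

We fix such a horizon with $T\ge n^2$.

\subsection{Task specification}

Let $p^0:=\frac12(e_o+\bm1/n)$ and $W^0:=W_a(p^0,T)\succ O$. Define
\[
z^m:=\frac{W^0c^m}{\sqrt{(c^m)^\top W^0c^m}},\qquad
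M:=\sum_mz^m(z^m)^\top+\frac1nW^0\succ O .
\]
This task is realized by $x_0=0$ and a centered Gaussian target with covariance $M$. By construction and Lemma~\ref{lem:hub},
\begin{equation}\label{eq:task}
J_a^*\le J_a(p^0;T)=K+1,\qquad
\bigl((c^m)^\top z^m\bigr)^2\gtrsim\varepsilon^2m^2 .
\end{equation}

\subsection{True networks}

Give every spoke of $R_m$ the weight $(1-\varepsilon)m^{-2}$. Give the ring edge $\{j,j+1\}$ the weight $1-\varepsilon+\varepsilon\omega_j(\tau)$, where $|\omega_j(\tau)|\le1$. Leave the other edges unchanged. Then $(1-2\varepsilon)a\le b\le a$.

Let $\mathcal V$ be the space of vectors on $R_m$ with zero sum. Put $(\partial x)_j:=x_{j+1}-x_j$, so that $L_R=\partial^\top\partial$. Because the spokes are now equal, a vector in $\mathcal V$ sends no net flow to the hub. For $y\in\mathcal V$, extended by zero, the solution in \eqref{eq:adjoint} therefore stays in $\mathcal V$ and obeys
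\begin{equation}\label{eq:ring}
\varphi'=-(H+\varepsilon G(\tau))\varphi,\qquad
H:=(1-\varepsilon)(L_R+m^{-2}I),\qquad
G(\tau):=\partial^\top\diag(\omega(\tau))\partial .
\end{equation}

\begin{lemma}\label{lem:ring}
There is an absolute constant $\varepsilon_0\in(0,\frac1{12}]$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let $m$ be sufficiently large depending on $\varepsilon$. Then there is a nonzero $y\in\mathcal V$ whose solution of \eqref{eq:ring} satisfies
\begin{equation}\label{eq:witness}
\bigl((c^m)^\top y\bigr)^2\gtrsim\frac\Lambda m\int_0^T\|\varphi\|^2\dd\tau ,
\end{equation}
where $\Lambda=1$ for $\omega=0$, and $\Lambda=\varepsilon^2\log m$ for a suitable piecewise constant $\omega$.
\end{lemma}
\begin{proof}
We work on $\mathcal V$ and write $c=c^m$. The eigenvalue of $H$ on the sinusoids of frequency $k\in\{1,\dots,m/2\}$ satisfies
\begin{equation}\label{eq:eig}
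12(k/m)^2\le\lambda_k\le41(k/m)^2 .
\end{equation}
Also $\frac34L_R\preceq H\preceq\frac{17}{16}L_R$, and hence $\|H^{-1/2}G(\tau)H^{-1/2}\|\le2$. Put $E_0:=c^\top Hc\ge6/m$.

For $\omega=0$, take $y=c$. Then $\varphi=e^{-\lambda_1\tau}c$, and $(c^\top y)^2\ge2E_0\int_0^T\|\varphi\|^2\dd\tau$. This proves the first case.

For the second case, let $N:=\lfloor\log_4m\rfloor-1$. For $l=1,\dots,N$, put $k_l:=4^l$ and $t_l:=(m/k_l)^2$. The intervals $[t_l,2t_l]$ are disjoint and lie in $[0,T]$. Set
\[
\omega_j(\tau):=\cos(2\pi k_lj/m)\quad\text{for }\tau\in[t_l,2t_l],
\]
and $\omega:=0$ at all other times. Let $G_l$ be the value of $G$ on the $l$th interval.

Define $\mathcal W\succ O$ on $\mathcal V$ by $y^\top\mathcal Wy=\int_0^T\|\varphi\|^2\dd\tau$. This is the Gramian of the ring system on $\mathcal V$ with the identity as input matrix. Let $u$ be its minimum-energy input from $0$ to $c$. For $y:=\mathcal W^{-1}c$, we have $(c^\top y)^2=\|u\|_{L^2}^2\,y^\top\mathcal Wy$. It therefore suffices to prove
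\begin{equation}\label{eq:goal}
\|u\|_{L^2}^2\gtrsim\varepsilon^2NE_0 .
\end{equation}

\emph{Step 1: Comparison with the unmodulated ring.}
In the remaining time $\tau$, the optimal trajectory satisfies $-x'+(H+\varepsilon G)x=u$, $x(0)=c$, and $x(T)=0$. Extend $x$ and $u$ by zero for $\tau>T$. Put $x^0:=e^{-\lambda_1\tau}c$ and $u^0:=2\lambda_1x^0$, so that $\|u^0\|_{L^2}^2=2E_0$. Then $v:=x-x^0$ vanishes at $\tau=0$, decays exponentially, and satisfies
\[
-v'+Hv=f:=u-u^0-\varepsilon Gx^0-\varepsilon Gv .
\]
For $\mathcal V$-valued functions $h$, define
\[
\|h\|_*^2:=\int_0^\infty h^\top(2I+\tau H)^{-1}h\dd\tau,\qquad
\Pi h:=\int_0^\infty H^{1/2}\exp(-H\tau)h\dd\tau .
\]
Let $Z^2:=\int_0^\infty v^\top Hv\,\tau^{-1}\dd\tau$. We claim that
\begin{equation}\label{eq:three}
\Pi f=0,\qquad\|\Pi h\|\le2\|h\|_*,\qquad Z\le3\|f\|_*<\infty .
\end{equation}
The first statement holds because $\exp(-H\tau)f=-(\exp(-H\tau)v)'$. For the other two, diagonalize $H$ and rescale time, which reduces them to the scalar case $H=1$. The second follows from the Cauchy--Schwarz inequality and $\int_0^\infty e^{-2\tau}(2+\tau)\dd\tau=\frac54$. For the third, note that $f\in L^2$, and integrate by parts:
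\[
\int_0^\infty\frac{(v-v')^2}{2+\tau}\dd\tau
=\int_0^\infty\Bigl(\frac{v^2+(v')^2}{2+\tau}-\frac{v^2}{(2+\tau)^2}\Bigr)\dd\tau
\ge\frac12\int_0^\infty\frac{v^2+(v')^2}{2+\tau}\dd\tau .
\]
We have $v^2/\tau\le\int_0^1(v')^2$ for $\tau\le1$, and $1/\tau\le3/(2+\tau)$ for $\tau\ge1$. Hence $Z^2\le6\|f\|_*^2$, and \eqref{eq:three} is proved.

Put $U:=\|u\|_{L^2}+\sqrt{2E_0}$. Then $\|u-u^0\|_*\le U$. Since $(2I+\tau H)^{-1}\preceq(\tau H)^{-1}$, we also have $\|Gv\|_*\le2Z$ and $\|Gx^0\|_*\le2\sqrt{NE_0}$. The third part of \eqref{eq:three} gives $Z\le3U+6\varepsilon\sqrt{NE_0}+6\varepsilon Z$. As $\varepsilon\le\frac1{12}$, it follows that $Z\le6U+12\varepsilon\sqrt{NE_0}$. The first two parts of \eqref{eq:three} now yield
\begin{equation}\label{eq:upperPi}
\varepsilon\|\Pi Gx^0\|\le2U+4\varepsilon Z\le4U+48\varepsilon^2\sqrt{NE_0}.
\end{equation}

\emph{Step 2: Each scale contributes.}
We have
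\[
\Pi Gx^0=\sum_{l=1}^N\Bigl(\int_{t_l}^{2t_l}e^{-\lambda_1\tau}H\exp(-H\tau)\dd\tau\Bigr)H^{-1/2}G_lc .
\]
The vector $\partial c$ is a sinusoid of frequency $1$. On the $l$th interval, $\omega\circ\partial c$ is thus a sum of two sinusoids of half that amplitude, with frequencies $k_l\pm1\in(0,m/2)$. It lies in $\mathcal V$ and has squared norm $\frac12\|\partial c\|^2$. Since $L_R^{-1/2}\partial^\top$ is an isometry of $\mathcal V$, we get $\|H^{-1/2}G_lc\|^2\gtrsim E_0$.

Different $l$ involve different frequencies, so the terms of the sum are orthogonal. By \eqref{eq:eig}, $6\le\lambda_{k_l\pm1}t_l\le65$ and $\lambda_1t_l\le3$. On the frequencies $k_l\pm1$, the operator in parentheses is therefore bounded below by a positive absolute constant. Hence $\|\Pi Gx^0\|\ge\sqrt{NE_0}/C_1$ with an absolute constant $C_1\ge1$.

Take $\varepsilon_0:=1/(96C_1)$. Then \eqref{eq:upperPi} gives $U\ge\varepsilon\sqrt{NE_0}/(8C_1)$. For $N$ large depending on $\varepsilon$, this implies \eqref{eq:goal}.
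\end{proof}

\subsection{Results}

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that the following holds for all sufficiently large $n$. There are a connected nominal network on $n$ nodes, a horizon $T$, and a task $M\succ O$ such that, for every $p\in\Delta_n$:
\begin{enumerate}
\item some $b\in\mathcal B_{\rm c}$ with $b\ge(1-\eta)a$ satisfies $J_b(p;T)\ge C_\eta^{-1}J_a^*\log n$;
\item some $b\in\mathcal B$ with $b(t)\ge(1-\eta)a$ for all $t$ satisfies $J_b(p;T)\ge C_\eta^{-1}J_a^*\log^2n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the construction above with $\varepsilon:=\min\{\eta/2,\varepsilon_0\}$. Fix $p$ and one of the two cases of Lemma~\ref{lem:ring}. Every ring has $m\ge\sqrt{n/2}$, so \eqref{eq:witness} holds on all rings with the common value $\Lambda=1$ or $\Lambda=\varepsilon^2\log n$, respectively.

Fix a ring, and let $\pi_m:=\sum_{j\in R_m}p_j$. Rotating $\omega$, $y$, and $\varphi$ by $k$ positions gives another solution $\omega^{(k)}$, $y^{(k)}$, $\varphi^{(k)}$ of \eqref{eq:ring}. Put
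\[
A_k:=\bigl((y^{(k)})^\top z^m\bigr)^2,\qquad
B_k:=\int_0^T\sum_{j\in R_m}p_j\bigl(\varphi^{(k)}_j\bigr)^2\dd\tau .
\]
Let $\widehat y$ and $\widehat z$ be the unnormalized discrete Fourier transforms of $y$ and of the restriction of $z^m$ to $R_m$. Their real parts at frequency $1$ are $(c^m)^\top y$ and $(c^m)^\top z^m$. By Parseval's identity, \eqref{eq:task}, and \eqref{eq:witness},
\[
\frac1m\sum_kA_k=\frac1{m^2}\sum_l|\widehat y(l)|^2|\widehat z(l)|^2
\gtrsim\frac{\varepsilon^2\Lambda}m\int_0^T\|\varphi\|^2\dd\tau .
\]
On the other hand, $\frac1m\sum_kB_k=\frac{\pi_m}m\int_0^T\|\varphi\|^2\dd\tau$. Hence some rotation satisfies $\pi_mA_k\gtrsim\varepsilon^2\Lambda B_k$. Choose such a rotation on each ring, and let $b$ be the resulting true network. It is constant in the first case.

If $W_b(p,T)$ is singular, then $J_b(p;T)=\infty$. Otherwise, on each ring, $B_k=(y^{(k)})^\top W_b(p,T)y^{(k)}>0$, and so $\pi_m>0$. The Cauchy--Schwarz inequality gives $(z^m)^\top W_b(p,T)^{-1}z^m\ge A_k/B_k$. Since $\sum_m\pi_m\le1$,
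\[
J_b(p;T)\gtrsim\varepsilon^2\Lambda\sum_m\frac1{\pi_m}\ge\varepsilon^2\Lambda K^2 .
\]
Both claims follow from $J_a^*\le K+1$ and $K\gtrsim\log n$.
\end{proof}

The quantity $J_b$ is the energy of a centralized controller that knows $b$ on all of $[0,T]$. Thus, in the worst case, such knowledge cannot improve on the order achieved by the decentralized law \eqref{eq:law}. Combining Corollary~\ref{cor:waecs} with Theorem~\ref{thm:lower} determines the price of robustness.

\begin{corollary}
As $n\to\infty$, we have $P_{\rm c}(n)=\Theta(\log n)$ and $P(n)=\Theta(\log^2n)$.
\end{corollary}

No such bound holds for general directed Laplacians.

\begin{example}\label{ex:directed}
Let $n=2m+1$, $T=1$, and $\eta\in(0,1)$. Consider a leader $o$ and $2m$ followers, with uncontrolled dynamics $\dot x_o=0$ and $\dot x_j=a_j(x_o-x_j)$. The nominal rates are $a_j=1$ for $j\le m$ and $a_j=1-\eta$ for $j>m$. The true rates all equal $1-\eta$. Let $y$ equal $1$ on the first group, $-1$ on the second, and $0$ at the leader.

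The nominal response to an impulse at $o$ has inner product $m(e^{-(1-\eta)s}-e^{-s})\ge m\eta s/e$ with $y$ at time $s\le1$. Hence $y^\top W_a(e_o,1)y\gtrsim\eta^2n^2$. In the true system, $y$ is a left eigenvector with eigenvalue $-(1-\eta)$, so $y^\top W_b(p,1)y\le1$ for all $p\in\Delta_n$.

Define $p^0$ and $W^0$ as before, and put $z:=W^0y/\sqrt{y^\top W^0y}$ and $M:=zz^\top+W^0/n$. Then $J_a^*\le2$, whereas $J_b(p;1)\ge(y^\top z)^2\gtrsim\eta^2n^2$ for every allocation $p$.
\end{example}

\section{Conclusions}

\subsection{Summary}

For undirected Laplacian networks, upper bounds on the edge weights suffice to plan an intervention. The nominal W-AECS can fail under an arbitrarily small error, but the transformation \eqref{eq:q} repairs it. The resulting loss is $O(\log n)$ for constant weights and $O(\log^2n)$ for time-varying weights, and both orders are optimal in the worst case. For transitions from a known consensus state, the second bound is attained by a feedback law that needs neither the true weights nor communication between nodes, and that also tolerates state-dependent weights.

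\subsection{Extension}

Theorems~\ref{thm:feedback} and~\ref{thm:constant} compare Gramians in the semidefinite order, so they are not specific to W-AECS. The same factors bound the loss in $(\det W)^{1/n}$, which defines the volumetric score \cite{sato2024}, and in the smallest eigenvalue of $W$. They also pass to output Gramians.

\subsection{Future Works}

The following questions remain open.
\begin{itemize}
\item The brain networks used in \cite{sato2026} are directed and are not covered by our theorems. In view of Example~\ref{ex:directed}, one would like to know which directed networks have a polylogarithmic price of robustness.
\item Our lower bounds concern the ratio to the nominal optimum $J_a^*$. We do not know the best ratio to the true optimum $J_b^*$ in Corollary~\ref{cor:waecs}.
\item The constants have not been optimized, and $C$ is large. The gain in \eqref{eq:law} is unbounded near the terminal time, so measurement noise and input limits require a separate analysis.
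\end{itemize}

\end{document}
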